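# The smoothness needed to estimate a linear functional of the error distribution in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of $Eh(\varepsilon)$ in nonparametric regression with covariate in $[0,1]^d$, independent error $\varepsilon$, and an $s$-Hölder regression function. The rank of $h$ is the smallest $k\ge2$ for which the $k$-th derivative of $t\mapsto Eh(\varepsilon-t)$ is nonzero at $0$. Suppose the error has all moments and a sufficiently smooth density, and the shifts of $h$ are Hölder continuous in quadratic mean. Then an estimator with the efficient i.i.d. representation, uniformly over a Hölder ball, exists if and only if $s>d/(2k)$. Sufficiency holds for every covariate distribution, and necessity for the uniform one. Below this threshold, and for $s\le1$, we find the exact order of the length of honest confidence intervals at a given error distribution. Its exponent is a minimum over partitions of the integer $k$.

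*AMS subject classifications.* Primary 62G05, 62G08, 62G20.

*Key words and phrases.* Residual, i.i.d. representation, efficient estimator, jackknife, Hermite rank, moment matching, honest confidence interval.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model $Y=r(X)+\varepsilon$. The covariate $X$ has distribution $G$ on $[0,1]^d$. The error $\varepsilon$ is independent of $X$ and has mean zero and distribution $F$. The regression function $r$ has Hölder smoothness $s$. We want to estimate $Eh(\varepsilon)$ for a given function $h$. Set
$$\mu(t)=Eh(\varepsilon-t),\qquad \psi(z)=h(z)-Eh(\varepsilon)+\mu'(0)z .$$
Müller, Schick and Wefelmeyer (2004) showed that an average $\hat H_n$ of $h$ over local polynomial residuals has the representation
$$\hat H_n=Eh(\varepsilon)+\frac1n\sum_{i=1}^n\psi(\varepsilon_i)+o_p(n^{-1/2}),\tag{1.1}$$
and that this representation characterizes efficient estimators. Their construction requires $d=1$, a continuous and positive covariate density, and at least $s>3/2$. We ask how much smoothness (1.1) really requires.

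Related work has concentrated on two functionals. For the distribution function see Akritas and Van Keilegom (2001), Neumeyer and Van Keilegom (2010), and Müller, Schick and Wefelmeyer (2009), who assume $s>3d/2$. For the variance the critical smoothness is $d/4$, and the rate below it is $n^{-4s/(d+4s)}$ if $s\le1$; see Müller, Schick and Wefelmeyer (2003), Robins, Li, Tchetgen and van der Vaart (2008), and Shen, Gao, Witten and Han (2020). The case $s>1$ is treated by Aronow and Lopatto (2026) and by Dobriban, Mukherjee, Robins and Wang (2026).

For a general linear functional and a smooth error density, the answer depends on a single integer. We call
$$k=\min\{j\ge2:\mu^{(j)}(0)\ne0\}$$
the *rank* of $h$ at $F$. It is the power rank of Ho and Hsing (1997) with the linear term ignored. Under the conditions of Section 3, representation (1.1) is attainable uniformly over a Hölder ball and over all $G$ exactly when
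$$s>\frac d{2k}.$$
Thus the variance is among the hardest cases. For normal errors, $P(\varepsilon\le0)$ needs only $s>d/6$, and the $k$-th Hermite coefficient only $s>d/(2k)$. The sufficiency part has a version for $\mu$ of finite smoothness. Under the assumptions of Müller, Schick and Wefelmeyer (2004) with their best exponent, it lowers $s>3/2$ to $s>1/2$ and removes the condition on the covariate density.

It is known that vanishing derivatives reduce the bias of a plug-in estimator to the $k$-th power of the error in estimating $r$. This is the higher order orthogonality of Mackey, Syrgkanis and Zadik (2018), which Jin, Mackey and Syrgkanis (2025) use for cumulants of residuals. With a rate optimal smoother, such an argument requires $s>d/(2k-2)$. We reach $d/(2k)$ by undersmoothing severely and removing the resulting noise with a generalized jackknife, as used for smooth functionals by Jiao and Han (2020) and Koltchinskii (2022). We also use sample splitting as in Schick (1986), and Le Cam's discretization.

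Below the threshold the rank still governs the problem, but less simply. For $s\le1$ we determine how short an honest confidence interval for $Eh(\varepsilon)$ can be at a given $F$. This is a local benchmark in the spirit of Cai, Low and Xia (2013). The exponent is a minimum over partitions of $k$. For rank six, for example, there is a second change of regime at $s=d/36$, besides the one at $s=d/12$.

Our lower bounds use moment matching, smooth partitions of unity, and a decomposition of the design into clusters. For the variance these devices appear in Shen et al. (2020) and Aronow and Lopatto (2026). Terms of odd order require in addition a construction on about $\log n$ scales.

Section 2 contains the estimator and its representation. Section 3 discusses the assumptions and shows that the threshold is sharp. Section 4 treats confidence intervals, and Section 5 efficiency. The proofs are in Section 6.

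## 2. Result

Distances in $\mathbf R^d$ refer to the maximum norm. Let $L$ be the largest integer below $s$. The ball $\mathcal H(s,R)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,L$ are bounded by $R$, and whose derivatives of order $L$ are Hölder with exponent $s-L$ and constant $R$.

**Assumption 1.** The function $h$ is in $L_2(F)$. There are positive $c_0,C_0,\alpha$, a real $p>1$, and a polynomial $\pi$ of degree less than $p$, such that $E|\varepsilon|^{p\vee2}<\infty$ and, for $|t|,|t'|\le c_0$,
$$\int(h(z-t)-h(z-t'))^2\,dF(z)\le C_0|t-t'|^\alpha,\tag{2.1}$$
$$|\mu(t)-\pi(t)|\le C_0|t|^p.\tag{2.2}$$

**Assumption 2.** For some real $k\in(1,p]$ we have $\mu(t)-\mu(0)-\mu'(0)t=O(|t|^k)$ as $t\to0$.

To define the estimator, choose $\gamma\in(0,1)$ and set
$$\lambda=\log n,\qquad m=\lceil n^\gamma\rceil,\qquad J=\lceil p\rceil-1,\qquad 1/b=\lfloor (n/(\lambda m))^{1/d}\rfloor .$$
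Partition $[0,1]^d$ into cubes of side $b$. Within each cube, list the observations by increasing index and cut the list into *groups* of size $(J+1)m$, discarding the remainder. Cut each group into $J+1$ consecutive *folds* of size $m$.

For an index $i$ and another fold $A$ of its group, consider weights with
$$\max_{l\in A}|w_l|\le\lambda/m,\qquad \sum_{l\in A}w_lP(X_l)=P(X_i)\quad\text{for all polynomials $P$ of degree at most }L.\tag{2.3}$$
We *retain* $i$ if such weights exist for each of the $J$ other folds. Taking the weights of least Euclidean norm, we then obtain $J$ estimators $\hat r_{i1},\dots,\hat r_{iJ}$ of $r(X_i)$, each of the form $\sum_{l\in A} w_lY_l$. For $s\le1$ they are the fold means. Write $\mathcal I$ for the set of retained indices and $N$ for its size.

For $j=1,\dots,J$ put $\bar r_{ij}=(\hat r_{i1}+\dots+\hat r_{ij})/j$. Let $\hat t_j$ be the average of $Y_i-\bar r_{ij}$ over $\mathcal I$, rounded to the nearest multiple of $\lambda^{-1}n^{-1/2}$. The estimator is
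$$\hat H_n=\hat H_n(h)=\sum_{j=1}^J\frac{c_j}N\sum_{i\in\mathcal I}h(Y_i-\bar r_{ij}-\hat t_j),\qquad c_j=\frac{(-1)^{J-j}j^J}{j!\,(J-j)!},$$
with $\hat H_n=0$ if $N=0$. Taking $J$-th differences of monomials shows that
$$\sum_jc_j=1,\qquad \sum_jc_jj^{-l}=0,\quad l=1,\dots,J-1.\tag{2.4}$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and*
$$s>\frac d{2k}\cdot\frac p{p-1}.\tag{2.5}$$
*Choose $\gamma$ in the nonempty interval $1/p<\gamma<\min\{2s/(2s+d),\,1-d/(2ks)\}$. Then $\hat H_n$ satisfies (1.1), uniformly over $r\in\mathcal H(s,R)$ and all distributions $G$ on $[0,1]^d$. In particular, $n^{1/2}(\hat H_n-Eh(\varepsilon))$ is asymptotically normal with mean zero and variance $\tau^2=E\psi(\varepsilon)^2$.*

## 3. Discussion of the assumptions

Condition (2.1) holds for polynomials if $F$ has enough moments. It holds for functions of bounded variation, including indicators of intervals, if $F$ has a bounded density.

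Assumption 1 of Müller, Schick and Wefelmeyer (2004), with their exponent denoted by $\alpha_0\le1$, implies (2.1), (2.2) and Assumption 2 with $p=k=1+\alpha_0$. For $d=1$, condition (2.5) then reads $s>1/(2\alpha_0)$. Their Theorem 2 requires $s>\max\{3/2,(1+\alpha_0)/(2\alpha_0)\}$.

We do not claim that the factor $p/(p-1)$ in (2.5) is sharp. It can be dropped if $\mu$ is infinitely differentiable near zero and the error has all moments. This is so under the following condition, which covers the normal and logistic distributions.

**Assumption 3.** The distribution $F$ has a positive, infinitely differentiable density $f$. The variables $\varepsilon$ and $f^{(j)}(\varepsilon)/f(\varepsilon)$, $j\ge1$, have finite moments of all orders.

Indeed, let $h\in L_2(F)$ satisfy (2.1). The Cauchy–Schwarz inequality and Fubini's theorem give
$$\mu^{(j)}(t)=\int h(z-t)f^{(j)}(z)\,dz,\qquad |t|\le c_0,\tag{3.1}$$
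and these functions are bounded and continuous. Hence Assumption 1 holds for every $p$. If the rank $k$ is finite, Assumption 2 holds for $p\ge k$.

**Theorem 2.** *Suppose Assumption 3 holds, and $h\in L_2(F)$ satisfies (2.1) and has finite rank $k$ at $F$. Let $R>0$.*

*(a) If $s>d/(2k)$, then $\hat H_n$, with $p$ large enough and $\gamma$ as in Theorem 1, satisfies (1.1) uniformly over $r\in\mathcal H(s,R)$ and all $G$.*

*(b) If $s\le d/(2k)$ and $G$ is uniform, then no estimator satisfies (1.1) uniformly over $r\in\mathcal H(s,R)$, even if it may depend on $F$.*

*(c) If $s<d/(2k)$ and $G$ is uniform, then for every estimator there is a fixed $r\in\mathcal H(s,R)$ at which (1.1) fails.*

If the rank is infinite, Theorem 1 applies for every $s>0$.

The rank is easy to compute from (3.1). For normal errors it is the Hermite rank of $h$ after removal of its affine part. If $f$ is symmetric and $h$ is odd, it is at least three. For $h(z)=\mathbf 1[z\le t]$ it is $1+\min\{j\ge1:f^{(j)}(t)\ne0\}$. For $h(z)=z^3$ it is three at every $F$.

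## 4. Confidence intervals below the threshold

In this section $s\le1$. For $j\ge2$ set
$$e_j=\begin{cases}\min\Big\{\dfrac12,\dfrac{2js}{d+2js}\Big\},& j\text{ even},\\[3mm] \min\Big\{\dfrac12,\dfrac{(2j-1)s}{d+2(j-1)s}\Big\},& j\text{ odd}.\end{cases}$$
Minimizing over the partitions of $k$ into parts of size at least two, define
$$e_k^*=\min\{e_{j_1}+\dots+e_{j_l}:\ l\ge1,\ j_1+\dots+j_l=k,\ j_i\ge2\}.$$

Fix $h$, $c_0$, $\alpha$, and an integer $p\ge2+d/(2s)$. Let $\mathcal F(M)$ be the class of distributions $F$ with mean zero such that

- $\int(z^{2p}+h(z)^2)\,dF(z)\le M$;
- condition (2.1) holds with $C_0=M$;
- $\mu$ has $p$ derivatives on $[-c_0,c_0]$, all bounded by $M$.

Fix $\beta\in(0,1/2)$. Call a sequence of intervals $C_n$ *honest* if
$$\liminf_n\ \inf_{F\in\mathcal F(M),\,r\in\mathcal H(s,R)}P(Eh(\varepsilon)\in C_n)\ge1-\beta .$$

**Theorem 3.** *Let $0<s\le1$.*

*(a) There are intervals, honest uniformly in $G$, with the following property. At each $F\in\mathcal F(M)$ at which $h$ has rank $k<d/(2s)$, their length is $O_p(n^{-e_k^*})$. At all other $F\in\mathcal F(M)$ it is $O_p(n^{-1/2})$. Both bounds are uniform in $r\in\mathcal H(s,R)$ and $G$. The intervals do not use $F$, $G$ or $k$.*

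*(b) Suppose $F$ satisfies Assumption 3, and $h\in L_2(F)$ satisfies (2.1) and has rank $k<d/(2s)$ at $F$. Let $G$ be uniform and $M$ sufficiently large. Then there is $c>0$ such that all honest intervals satisfy, at this $F$,*
$$\liminf_n\sup_{r\in\mathcal H(s,R)}P\big(\operatorname{length}(C_n)\ge c\,n^{-e_k^*}\big)\ge\tfrac12-\beta .$$

For $k\le5$ we have $e_k^*=e_k$. Rank two therefore gives the exponent known for the variance. From rank six on, nontrivial partitions matter:
$$e_6^*=\begin{cases}e_6=12s/(d+12s),& d/36\le s<d/12,\\ 2e_3=10s/(d+4s),& s<d/36.\end{cases}$$

If $d\le2k$, and in particular if $d\le4$, Theorem 3 covers every $s$ below the threshold. The range $1<s<d/(2k)$ is not treated here.

## 5. Efficiency

Suppose $F$ has a density $f$ with finite Fisher information for location, and write $\ell=-f'/f$. Müller, Schick and Wefelmeyer (2004, Section 5) show that $\mu'(0)=-\int h\ell\,dF$. They also show that, with $r$, $F$ and $G$ unknown, an estimator is regular and efficient if and only if it satisfies (1.1).

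This does not depend on the dimension or on the form of $G$. The scores are $\ell(\varepsilon)u(X)+v(\varepsilon)+w(X)$, with $Ev(\varepsilon)=E\varepsilon v(\varepsilon)=Ew(X)=0$. Since $E\psi(\varepsilon)\ell(\varepsilon)=0$, the inner product of $\psi(\varepsilon)$ with such a score is $\int hv\,dF$. Hence $\psi$ is a gradient. Since $E\varepsilon\ell(\varepsilon)=1$, it is also a score, with constant $u=E\varepsilon\psi(\varepsilon)$, $v=\psi-u\ell$ and $w=0$.

Thus, for such $F$, the estimator of Theorem 1 is efficient.

## 6. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line, and $n$ is large. We write $\delta=\lambda m^{-1/2}$.

**Lemma 1.** *Let $z_0,\dots,z_m$ be i.i.d. in $\mathbf R^D$ and $0<\lambda\le m$. With probability at least $1-2D/\lambda$ we can write $z_0=\sum_{l=1}^mw_lz_l$ with $\max|w_l|\le\lambda/m$.*

**Proof.** On the span of the vectors, define the norm $\|z\|=\min\{\max|w_l|:z=\sum_{l=0}^mw_lz_l\}$. The dual norm of a linear functional $y^*$ is $\sum_l|y^*(z_l)|$. By Auerbach's lemma there is a basis of unit vectors whose coordinate functionals $y_i^*$ have norm one. Thus
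$$\sum_l\|z_l\|\le\sum_i\sum_l|y_i^*(z_l)|\le D.$$
By exchangeability, $E\|z_0\|\le D/m$. Hence $\|z_0\|\le\lambda/(2m)$ with probability at least $1-2D/\lambda$. In the corresponding representation we have $|w_0|\le1/2$, and we solve for $z_0$. ∎

**Proposition 1.** *Suppose Assumption 1 holds and $1/p<\gamma<2s/(2s+d)$. Condition on the cubes in which the covariates lie. There is an auxiliary random variable $B$, whose law does not depend on $h$, such that $EB=0$, $|B|\le C\lambda b^s=o(\delta)$, and*
$$\hat H_n=E\mu(B)+\frac1n\sum_{i=1}^n\psi(\varepsilon_i)+o_p(n^{-1/2}).$$
*This is uniform in the conditioning, in $r\in\mathcal H(s,R)$ and in $G$. It is also uniform over pairs $(h,F)$ with common constants in Assumption 1 and bounded $Eh(\varepsilon)^2$ and $E|\varepsilon|^{p\vee2}$.*

**Proof.** We may assume $\alpha\le2$. The conditions on $\gamma$ give $\lambda b^s=o(\delta)$ and $\delta^p=o(n^{-1/2})$. Under the conditioning the groups are fixed and independent, and the observations within a group are i.i.d.

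Let $I_i=\mathbf 1[i\in\mathcal I]$. At most $(J+1)n/\lambda$ indices belong to no group. Lemma 1, applied to vectors of monomials, therefore gives $E(n-N)=O(n/\lambda)$. If $\xi_i$ depends only on the group of $i$, then
$$\operatorname{Var}\sum_iI_i\xi_i\le(J+1)m\sum_iE[I_i\xi_i^2].\tag{6.1}$$
In particular, $N/EN=1+O_p((m/n)^{1/2})$.

*Step 1: the estimation errors.* Given $X_i$, the event $I_i=1$ imposes the same condition on each of $J$ independent folds. Given $X_i$ and $I_i=1$, the variables $\hat r_{il}-r(X_i)$, $l=1,\dots,J$, are therefore i.i.d. Let $B_i$ be their conditional mean. By (2.3) and Taylor's formula, $|\sum w_lr(X_l)-r(X_i)|\le C\lambda b^s$, and the same bound holds for $B_i$.

Put $\bar B=\sum_iE[I_iB_i]/EN$, and define the law of $B$ by
$$Eg(B)=\sum_iE[I_i\,g(B_i-\bar B)]/EN .$$
Let $D_{ij}=\bar r_{ij}-r(X_i)-\bar B$ and $q=p\vee2$. The choice of $\bar B$ and the Marcinkiewicz–Zygmund inequality give
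$$\sum_iE[I_iD_{ij}]=0,\qquad E[I_i|D_{ij}|^q]\le C\delta^q.\tag{6.2}$$

We also have $\max_{i\in\mathcal I}|D_{ij}|=o_p(1)$. To see this, choose $\gamma'\in(1/q,\gamma)$. With probability tending to one, no error exceeds $n^{\gamma'}$ in absolute value. The errors truncated at this level have mean $O(n^{-\gamma'})$. By Bernstein's inequality, a centered sum of them with weights (2.3) exceeds a fixed level with probability at most $2\exp(-cn^{\gamma-\gamma'}/\lambda^2)$. A union bound proves the claim.

We may therefore replace $D_{ij}$ by $D_{ij}^*=D_{ij}\mathbf 1[|D_{ij}|\le c_0/2]$ whenever convenient.

The residuals are $Y_i-\bar r_{ij}-\hat t_j=\varepsilon_i-D_{ij}-u_j$, where
$$u_j=\bar B+\hat t_j=\frac1N\sum_{i\in\mathcal I}(\varepsilon_i-D_{ij})+O(\lambda^{-1}n^{-1/2}).\tag{6.3}$$
By (6.1) and (6.2), $u_j=O_p(\lambda n^{-1/2})$. Because of the rounding, $u_j$ lies with probability tending to one in a fixed set of $O(\lambda^3)$ points $u$ with $|u|\le\lambda^2n^{-1/2}$.

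*Step 2: replacing $h$ by $\mu$.* For such a point $u$ consider
$$n^{-1/2}\sum_{i\in\mathcal I}\big\{h(\varepsilon_i-D_{ij}^*-u)-h(\varepsilon_i)-\mu(D_{ij}^*+u)+\mu(0)\big\}.$$
Split the sum into $J+1$ parts according to the position of the fold of $i$ in its group. Given the covariates and the errors in all other positions, the terms of one part are independent and centered. By (2.1) and (6.2), the expression has second moment $O(\delta^\alpha)$. Since $\lambda^3\delta^\alpha\to0$, Chebyshev's inequality and a union bound show that it is $o_p(1)$ at $u=u_j$.

*Step 3: expanding $\mu$.* Write $\pi(t)=\mu(0)+\mu'(0)t+Q(t)$. Replacing $\mu(D_{ij}^*+u_j)$ by $\pi(D_{ij}^*+u_j)$ changes the average over $\mathcal I$ by $O_p(\delta^p)$. Replacing $Q(D_{ij}^*+u_j)$ by $Q(D_{ij}^*)$ changes it by $O_p(\lambda n^{-1/2}\delta)$. Using (6.3) for the linear term, we obtain
$$\hat H_n=\mu(0)+\frac1N\sum_{i\in\mathcal I}\psi(\varepsilon_i)+\sum_j\frac{c_j}N\sum_{i\in\mathcal I}Q(D_{ij}^*)+o_p(n^{-1/2}).\tag{6.4}$$
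The first average may be replaced by the average over all $i$. Indeed, given the covariates, the difference has mean zero and variance $\tau^2(1/N-1/n)=o_p(1/n)$.

*Step 4: the jackknife.* If $p\le2$, then $Q=0$. Otherwise (6.1) and (6.2) show that $\sum_iI_iQ(D_{ij}^*)$ has variance $O(nm\delta^{p\wedge4})=o(n)$. Its mean changes by $O(n\delta^p)$ if we remove the star.

For $1\le l\le J$, the $l$-th moment of an average of $j$ i.i.d. variables is a polynomial in $1/j$ of degree less than $l$. Its constant term is the $l$-th power of the mean. Hence (2.4) gives
$$\sum_jc_jE[I_iQ(D_{ij})]=E[I_iQ(B_i-\bar B)].$$
The last sum in (6.4) thus equals $(EN/N)EQ(B)+o_p(n^{-1/2})$. The factor $EN/N$ can be dropped, because $EQ(B)=O(\delta^2)$ and $m^{1/2}\delta^2\to0$. Finally, $\mu(0)+EQ(B)=E\mu(B)+O(\delta^p)$, since $EB=0$. ∎

**Proof of Theorem 1.** Condition (2.5) is equivalent to $1/p<1-d/(2ks)$. As $k\le p$, it also implies $1/p<2s/(2s+d)$. Assumption 2 and $EB=0$ give $E\mu(B)-\mu(0)=O((\lambda b^s)^k)$. This is $o(n^{-1/2})$ because $(1-\gamma)ks/d>1/2$. Now apply Proposition 1. ∎

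### Preparations for the lower bounds

From here through the proof of Theorem 2, Assumption 3 holds, $G$ is uniform, and, without loss of generality, $R\le1$. In this part, and in the proof of Theorem 3(b), we use the scales
$$b=(3e^3\,12^d\,n)^{-1/d},\qquad A=b^s .$$
Fix an integer $K\ge k+d/s$. For power series, $\equiv$ denotes equality of all terms of degree at most $K$.

We first perturb the error density. For $\theta=(\theta_2,\dots,\theta_k)$ with $|\theta_j|\le A^j$, write
$$\exp\Big(\sum_j\theta_ju^j\Big)=\sum_l\vartheta_lu^l,\qquad \tilde f=\sum_{l\le K}(-1)^l\vartheta_lf^{(l)}.$$
Then $\vartheta_1=0$ and $|\vartheta_l|\le CA^l$ for $l\le K$. The function $\tilde f$ has integral one and mean zero. Moreover, $V=\tilde f/f-1$ and each of its derivatives are $O(A)$ in every $L_q(F)$, $q<\infty$.

Let $\chi$ be smooth with compact support, $|\chi|\le1/2$, and $\chi(x)=x$ for $|x|\le1/4$. By Markov's inequality, $\chi(V)-V$ is $O(n^{-q})$ in $L_2(F)$ for every $q$. Define $f_\theta$ by adding to $f(1+\chi(V))$ a linear combination of two fixed smooth functions with compact support, chosen to restore integral one and mean zero. Then
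$$0<f_\theta\le2f,\qquad \|(f_\theta-\tilde f)/f\|_{L_2(F)}=O(n^{-q}),\qquad \|f_\theta^{(j)}/f\|_{L_2(F)}=O(1)\tag{6.5}$$
for all $q$ and $j$. Let $F_\theta$ have density $f_\theta$.

**Proposition 2.** *There is $c_R\in(0,1]$ such that the following holds. For $j=2,\dots,k$ let $0<a_j\le b/2$ and*
$$|\theta_j|\le c_Ra_j^{js}\quad(j\text{ even}),\qquad |\theta_j|\le c_Rb^sa_j^{(j-1)s}\quad(j\text{ odd}).$$
*Then there are random elements $r_0,r_1$ of $\mathcal H(s,R)$ such that the laws $P_0$ and $P_1$ of the sample under $(r_0,F_\theta)$ and $(r_1,F)$ have total variation distance*
$$\|P_0-P_1\|\le C\Big(\sum_j\theta_j^2n^2a_j^d\Big)^{1/2}+o(1).$$
*The constant $C$ does not depend on $R$.*

We need some notation. For a kernel $T$ of $j$ arguments and points $x_1,\dots,x_m$, set
$$T[u]=\sum_{i_1,\dots,i_j}T(x_{i_1},\dots,x_{i_j})u_{i_1}\cdots u_{i_j}.$$
Say that a pair of bounded random functions $(r_0,r_1)$ *realizes* $T$ if, for all finite sets of points,
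$$\log E\exp\Big(\sum_iu_ir_1(x_i)\Big)-\log E\exp\Big(\sum_iu_ir_0(x_i)\Big)\equiv T[u].$$
The left side is additive over independent pairs.

Choose a smooth $\varphi\ge0$ supported in $[-1,1]^d$ with $\sum_{z\in\mathbf Z^d}\varphi(\cdot-z)^2=1$. Choose a smooth $\tilde\varphi$ with values in $[0,1]$, supported in $[-3,3]^d$ and equal to one on $[-2,2]^d$. Put
$$W_a(x_1,\dots,x_j)=\sum_z\varphi(x_1/a-z)^2\prod_{i=2}^j\tilde\varphi(x_i/a-z),\qquad \Phi_a(x,x')=\sum_z\varphi(x/a-z)\varphi(x'/a-z).$$
Both take values in $[0,1]$. The kernel $W_a$ equals one if its arguments have diameter at most $a$, and zero if the diameter exceeds $6a$. The kernel $\Phi_a$ equals one if $x=x'$, and zero if $|x-x'|\ge2a$.

**Lemma 2.** *Let $2\le j\le k$, $0<a\le a'\le b$ and $0<\omega\le1$. Let $\mathcal P$ consist of $\nu\ge0$ disjoint pairs from $\{1,\dots,j\}$. If $|t|\le c\,\omega^j(a')^{(j-2\nu)s}a^{2\nu s}$, then the kernel*
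$$t\,W_{a'}(x_1,\dots,x_j)\prod_{\{i,l\}\in\mathcal P}\Phi_a(x_i,x_l)$$
*is realized by random elements of $\mathcal H(s,\omega)$ bounded by $\omega A$. Each is a sum of independent functions supported in fixed sets of diameter at most $6b$.*

**Proof.** For $q\le k$ and $|x|\le c_1$, with $c_1$ small, there is a law $\Lambda_{q,x}$ on $[-1,1]^q$ whose cumulant generating function is $\equiv$ that of the uniform law plus $xy_1\cdots y_q$. Indeed, the required moments up to order $K$ depend continuously on $x$. They are the moments of a unique polynomial of degree at most $K$ on the cube. This polynomial equals $2^{-q}$ at $x=0$, and so is positive for small $x$.

Fix one summand $g_1(x_1)\cdots g_j(x_j)$ of $W_{a'}$. Multiplied by the factors $\Phi_a$, it has a form $T[u]$ that is a product of $q=j-\nu$ factors. An unpaired position contributes a linear factor $\sum_iu_ig(x_i)$. A pair contributes a quadratic factor $\sum_{i,l}u_iu_lg(x_i)g'(x_l)\Phi_a(x_i,x_l)$. Here $g$ and $g'$ are among $g_1,\dots,g_j$.

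Draw $\zeta=(\zeta_1,\dots,\zeta_q)$, with one coordinate per factor, from $\Lambda_{q,0}$ for $r_0$ and from $\Lambda_{q,x}$ for $r_1$. Let $\omega'$ be a small multiple of $\omega$. If factor $e$ is linear, take the function $\omega'(a')^s\zeta_eg$. If it is quadratic, take
$$\omega'a^s\sum_z\varphi(\cdot/a-z)(\eta_zg+\eta_z'g'),$$
where the pairs $(\eta_z,\eta_z')$ have law $\Lambda_{2,c_1\zeta_e}$ and, given $\zeta$, are independent over $z$ and $e$. Add these $q$ functions.

Given $\zeta$, the cumulant generating function of the sum is $\equiv\mathcal K(u)+\sum_e\zeta_ey_e(u)$, with $\mathcal K$ free of $\zeta$. Here $y_e(u)$ is factor $e$ multiplied by $\omega'(a')^s$ in the linear case, and by $c_1(\omega'a^s)^2$ in the quadratic case. Exponentiate and average over $\zeta$. As the $y_e$ have no constant terms, the two unconditional cumulant generating functions differ by $x\prod_ey_e(u)$, up to degree $K$.

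Do this independently for all summands of $W_{a'}$, and choose $x$ to obtain the coefficient $t$. The supports at each scale overlap boundedly. Derivatives of order $l\le L+1$ are $O(\omega'a^{s-l})$ at scale $a$ and $O(\omega'(a')^{s-l})$ at scale $a'$. This gives the norm bounds. ∎

**Proof of Proposition 2.** *Step 1: the kernels.* For each $j$ we construct a bounded kernel $T_j$ that equals one on the diagonal, vanishes at most other tuples of covariates, and is such that $\theta_jT_j$ is realized within $\mathcal H(s,R/k)$. For even $j$ take $T_j=W_{a_j}$ and apply Lemma 2 with $\nu=0$.

Let $j$ be odd. Split each subset $\mathcal E$ of $\{1,\dots,j\}$ of even size into pairs in some fixed way $\mathcal P(\mathcal E)$, and put
$$S_a(x_1,\dots,x_j)=2^{1-j}\sum_{\mathcal E}\prod_{\{i,l\}\in\mathcal P(\mathcal E)}(2\Phi_a(x_i,x_l)-1).$$
This kernel is bounded by one and has three properties.

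1. It equals one on the diagonal.
2. It does not depend on $a$ as long as distinct arguments are at least $2a$ apart.
3. It vanishes if the arguments take exactly two values, at distance at least $2a$.

For the third property, code the two values by signs $\sigma_i$. Then $2\Phi_a(x_i,x_l)-1=\sigma_i\sigma_l$, so $S_a=2^{-j}\{\prod(1+\sigma_i)+\prod(1-\sigma_i)\}=0$.

Set $a(i)=4^ia_j$ and $b(i)=8^{-i}b$. Let $i_*\ge0$ be the last index with $2a(i)\le b(i)$, so that $b(i_*)<64a(i_*)$. Define
$$T_j=W_{b(0)}S_{a(0)}+\sum_{i=1}^{i_*}(W_{b(i)}-W_{b(i-1)})S_{a(i)}.\tag{6.6}$$
Summation by parts gives
$$T_j=\sum_{i<i_*}W_{b(i)}(S_{a(i)}-S_{a(i+1)})+W_{b(i_*)}S_{a(i_*)}.\tag{6.7}$$
By (6.7), $T_j=1$ on the diagonal. The $i$-th difference in (6.6) vanishes unless the diameter of the arguments lies in $(b(i),48b(i)]$. This happens for at most two $i$, so $|T_j|\le3$.

Term $i$ of (6.6) is a fixed linear combination of kernels as in Lemma 2. Since $j$ is odd, they have $2\nu\le j-1$. Moreover, as $j\ge3$,
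$$b(i)^sa(i)^{(j-1)s}\ge2^{is}b^sa_j^{(j-1)s}.$$
We can therefore realize $\theta_j$ times this term with $\omega=cR\,2^{-is/j}$. These numbers are summable, so $\theta_jT_j$ is realized as required.

Adding independent pairs over $j=2,\dots,k$ gives $r_0$ and $r_1$. They lie in $\mathcal H(s,R)$ and are bounded by $A$.

*Step 2: where the kernels are nonzero.* Suppose $T_j\ne0$ at a nonconstant tuple. If $j$ is even, two distinct arguments are within $6a_j$ of each other. The same holds if $j$ is odd and the tuple takes two values. Indeed, each term with $i\ge1$ in (6.6) then vanishes: its first factor does so if the distance is below $2a(i)\le b(i)$, and its second factor does so otherwise. The remaining term requires a distance below $2a_j$.

If $j$ is odd and the tuple takes at least three values, use (6.7) and the second property of $S_a$. For some $i\le i_*$ there are then three distinct arguments of diameter at most $6b(i)$, two of which are within $384a(i)$ of each other.

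Call such pairs and triples of covariates *$j$-witnesses*. Since $nb^d\le1$, their expected number is at most
$$Cn^2a_j^d+Cn^3\sum_i(a(i)b(i))^d\le Cn^2a_j^d.\tag{6.8}$$

*Step 3: clusters.* Join two covariates if their distance is at most $6b$, and call the connected components clusters. Given the covariates, the response vectors of different clusters are independent under both $P_0$ and $P_1$.

Condition on at most three covariates and regard them as a single root. Counting spanning trees shows that at least $l$ further covariates are connected to the root with probability at most
$$\binom nl(l+1)^{l-1}\big(3(12b)^d\big)^l\le(3e\,12^dnb^d)^l=e^{-2l}.$$
Hence, with probability tending to one, all clusters have at most $\log n$ points.

Call a cluster $j$-active if it contains a $j$-witness. The tail bound and (6.8) give
$$E\sum_{\mathcal C\ j\text{-active}}|\mathcal C|^{2k}\le Cn^2a_j^d.\tag{6.9}$$

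*Step 4: one cluster.* Consider a cluster $x_1,\dots,x_m$ with $m\le\log n$, and let $p_0,p_1$ be the conditional densities of its responses. Put
$$\mathcal M_0(u)=E e^{\sum_iu_ir_0(x_i)}\exp\Big(\sum_{i,j}\theta_ju_i^j\Big),\qquad \mathcal M_1(u)=Ee^{\sum_iu_ir_1(x_i)}.$$
In both series the coefficients of degree $l\le K$ have absolute sum at most $(CmA)^l$.

For $e=0,1$, define $1+U_e(y)$ by cutting $\mathcal M_e$ off after degree $K$ and replacing each monomial $\prod u_i^{l_i}$ by $\prod(-1)^{l_i}f^{(l_i)}(y_i)/f(y_i)$. Then $U_e=O(mA)$ in every $L_q(F^m)$, $q<\infty$. We claim that
$$\|p_e-(1+U_e)f^{\otimes m}\|_1\le C(mA)^{K+1}.\tag{6.10}$$

For $e=1$ this is Taylor's formula in $L_1$. For $e=0$, first replace $f_\theta^{\otimes m}$ by $\tilde f^{\otimes m}$, using (6.5). In the expansion of this product, the terms with $l$ derivatives in total have $L_1$-norm at most $(CmA)^l$ altogether. Discard those with $l>K$. Apply Taylor's formula of order $K-l$ to the shifts of the others. This proves (6.10).

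By construction,
$$\mathcal M_1\equiv\mathcal M_0\exp\Big(\sum_j\theta_j\Big(T_j[u]-\sum_iu_i^j\Big)\Big).$$
By Step 2, the $j$-th term in the exponent vanishes unless the cluster is $j$-active. Therefore
$$\|U_1-U_0\|_{L_2(F^m)}\le Cm^k\sum_j|\theta_j|\,\mathbf 1[j\text{-active}].$$

For real $x,y$ we have $(x_+^{1/2}-y_+^{1/2})^2\le2(x-y)^2+\mathbf 1[x<1/2]$. Markov's inequality gives $F^m(U_0<-1/2)\le C(mA)^{K+1}$. Together with (6.10), these bounds yield
$$\int(p_0^{1/2}-p_1^{1/2})^2\le Cm^{2k}\sum_j\theta_j^2\,\mathbf 1[j\text{-active}]+C(mA)^{K+1}.$$

The squared Hellinger distance is subadditive over clusters, and it dominates the squared total variation distance. Since $n(A\log n)^{K+1}\to0$, averaging over the covariates and using (6.9) completes the proof. ∎

**Proof of Theorem 2.** Part (a) follows from Theorem 1 and (3.1).

Let $s\le d/(2k)$. For an arbitrary estimator $\tilde H_n$, let $Z_n(r)$ be $n^{1/2}$ times its remainder in (1.1). Put
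$$g_n(r)=E(|Z_n(r)|\wedge1),\qquad \eta(R)=\limsup_n\sup_{r\in\mathcal H(s,R)}g_n(r).$$
Apply Proposition 2 with $\theta_k=tn^{-1/2}$, all other $\theta_j$ zero, and $a_k=(v/n)^{1/d}$, where $t$ and $v$ are small positive constants. If $s=d/(2k)$, this is permitted for $t\le c_Rv^{1/2}$. If $s<d/(2k)$, it is permitted for large $n$ whatever $R$ is. We obtain $\|P_0-P_1\|\le Ctv^{1/2}+o(1)$.

By (6.5), $f_\theta/f=1+(-1)^k\theta_kf^{(k)}/f+o(n^{-1/2})$ in $L_2(F)$. Hence the likelihood ratio of the $n$ errors has bounded second moment. By the Cauchy–Schwarz inequality, the expectation of $|Z_n(r)|\wedge1$ under $F_\theta$ is at most $Cg_n(r)^{1/2}$.

Since $k\ge2$, we have $\int\psi f^{(k)}=\mu^{(k)}(0)$. By Le Cam's third lemma, $n^{-1/2}\sum\psi(\varepsilon_i)$ is asymptotically normal under $F_\theta$, with mean $(-1)^kt\mu^{(k)}(0)$ and variance $\tau^2$. Comparing the expectations of $\sin(n^{1/2}(\tilde H_n-\int h\,dF))$ under $P_0$ and $P_1$ gives
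$$e^{-\tau^2/2}\,|\sin(t\mu^{(k)}(0))|\le Ctv^{1/2}+C\eta(R)^{1/2},$$
with $C$ free of $t$, $v$, $R$ and the estimator. Choose first $v$ and then $t$ small. It follows that $\eta(R)\ge ct^2>0$, which proves (b).

If $s<d/(2k)$, then $t$ does not depend on $R$. Thus $\eta(R)\ge\eta_*>0$ for all $R$ and all estimators. Suppose (1.1) held at every $r\in\mathcal H(s,R)$. As the errors have a density and translation is continuous in measure, each $g_n$ is continuous in the Hölder norm. The closed sets
$$\{r:g_n(r)\le\eta_*/2\text{ for all }n\ge n_0\},\qquad n_0=1,2,\dots,$$
would cover $\mathcal H(s,R)$. By Baire's theorem, one of them would contain a ball $r_*+\mathcal H(s,R')$. The estimator applied to $(X_i,Y_i+r_*(X_i))$ would then have $\eta(R')\le\eta_*/2$. This contradiction proves (c). ∎

### Confidence intervals

Put $\rho_j=n^{-e_j}$, $\rho_j^*=n^{-e_j^*}$ and $a_j=(n\rho_j)^{-2/d}$. If $s\ge d/(2j)$, then $\rho_j=n^{-1/2}$. If $s\le d/(2j)$, direct calculation gives
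$$\rho_j=a_j^{js}\quad(j\text{ even}),\qquad \rho_j=n^{-s/d}a_j^{(j-1)s}\quad(j\text{ odd}).\tag{6.11}$$
We also have
$$\rho_i^*\rho_l^*\le\rho_{i+l}^*,\qquad \rho_l^*\le n^{-1/2}\vee n^{-ls/d},\qquad \rho_{l+1}^*\le\rho_l^*.\tag{6.12}$$
The first inequality follows by joining partitions, and the second from $e_j\ge\min\{1/2,js/d\}$. For the third, note that $e_j$ is nondecreasing and $e_3\le2e_2$. In a partition of $l+1$, lower a part larger than two by one, or else replace $2+2$ by $3$.

**Lemma 3.** *Let $s\le1$ and $2\le j<p$. The $j$-th cumulant $\kappa_j(\varepsilon)$ can be estimated with error $O_p(\rho_j)$, uniformly over $\mathcal F(M)$, $\mathcal H(s,R)$ and $G$.*

**Proof.** Use cubes of side $b'=1/\lfloor(n/4)^{1/d}\rfloor$. Within each cube form consecutive triples $(i,i',i'')$. This gives at least $n/6$ disjoint triples. Divide each cube into subcubes of side $b'/\lceil(n\rho_j^2)^{1/d}\rceil$, which is of order $a_j$. Keep a triple if $X_i$ and $X_{i'}$ lie in the same subcube.

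Given the cubes, triples are kept independently. By the Cauchy–Schwarz inequality, each is kept with probability at least $c/(n\rho_j^2)$. So at least $c\rho_j^{-2}$ are kept, with probability tending to one.

For kept triples put $U=Y_i-Y_{i'}$ and $V=Y_i-Y_{i''}$. Given the covariates, the sample moments of $(U,V)$ up to order $j$ are within $O_p(\rho_j)$ of the moments of
$$(\varepsilon-\varepsilon',\ \varepsilon-\varepsilon'')+(\xi,\xi').$$
Here $\varepsilon,\varepsilon',\varepsilon''$ are independent errors, and $(\xi,\xi')$ is drawn independently from the empirical law of the corresponding differences of $r$. Thus $|\xi|\le Ca_j^s$ and $|\xi'|\le Cn^{-s/d}$.

For even $j$, take half the $j$-th sample cumulant of $U$. For odd $j$, take the joint sample cumulant of $j-1$ copies of $U$ and one of $V$. By additivity of cumulants, the error is $O_p(\rho_j)+O(a_j^{js})$ in the even case and $O_p(\rho_j)+O(n^{-s/d}a_j^{(j-1)s})$ in the odd case. If $s\le d/(2j)$, use (6.11). Otherwise the second terms are $O(n^{-js/d})=O(n^{-1/2})$. ∎

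**Proof of Theorem 3.** (a) Use the estimator of Section 2 with $\gamma=1/(p-1/2)$. Proposition 1 applies, and (6.12) gives $\rho_l^*\le\delta^l$ for $2\le l<p$. The following stochastic bounds are uniform over $\mathcal F(M)$, $r$ and $G$.

Take $B$ independent of $\varepsilon$. Applied to monomials, Proposition 1 provides estimators with error $O_p(n^{-1/2})$ of the moments of $\varepsilon-B$ of order less than $p$. It therefore does the same for the cumulants $\kappa_j(\varepsilon)+(-1)^j\kappa_j(B)$. With Lemma 3 we obtain estimators $\hat\kappa_j$ such that
$$\xi_j=(\kappa_j(B)-\hat\kappa_j)/j!=O_p(\rho_j),\qquad 2\le j<p.$$
Since $|B|=o(\delta)$, we may truncate $\hat\kappa_j$ to $[-\delta^j,\delta^j]$.

For $0\le l<p$, define weights $\omega_{l0},\dots,\omega_{l,p-1}$ by requiring that
$$\sum_{i=0}^{p-1}\omega_{li}e^{i\delta z}\qquad\text{and}\qquad z^l\exp\Big(-\sum_{j=2}^{p-1}\hat\kappa_jz^j/j!\Big)$$
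agree in all terms of degree less than $p$. After rescaling $z$, this is a fixed Vandermonde system, so $|\omega_{li}|\le C\delta^{-l}$. Put
$$\hat\mu_l=\sum_i\omega_{li}\hat H_n\big(h(\cdot-i\delta)\big),\qquad \mu_l=\mu^{(l)}(0).$$

By Proposition 1, $\hat H_n(h(\cdot-i\delta))=E\mu(B+i\delta)+O_p(n^{-1/2})$. Expand $\mu$ to order $p-1$; the remainder is $O(\delta^p)=o(n^{-1/2})$. The coefficient of $\mu_i$ in $\hat\mu_l$ is then the coefficient of $z^i$ in $z^l\exp(\sum_j\xi_jz^j)$. Hence
$$\hat\mu_l-\mu_l=O_p\Big(\delta^{-l}n^{-1/2}+\sum_{i=l+2}^{p-1}|\mu_i|\rho_{i-l}^*\Big).\tag{6.13}$$

Let $v_n=n^{-1/2}+\sum_{l=2}^{p-1}|\mu_l|\rho_l^*$, and define $\hat v_n$ in the same way from the $\hat\mu_l$. The case $l=0$ of (6.13) gives $\hat\mu_0-Eh(\varepsilon)=O_p(v_n)$. For $l\ge2$, (6.12) and (6.13) give
$$\rho_l^*|\hat\mu_l-\mu_l|=O_p\Big(n^{-1/2}+\sum_{l<i<p}|\mu_i|\rho_i^*\Big).$$
Thus $\hat v_n=O_p(v_n)$. Downward induction on $l$ gives $v_n=O_p(\hat v_n)$.

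The interval $\hat\mu_0\pm C\hat v_n$ is therefore honest for large $C$, and its length is $O_p(v_n)$. By (6.12), $v_n=O(\rho_k^*)$ if the rank is $k<d/(2s)$, and $v_n=O(n^{-1/2})$ otherwise.

(b) For $2\le j\le k$ we have $s<d/(2j)$, and so $a_j=o(n^{-1/d})$. By (6.11), Proposition 2 applies to $\theta_j=tx_j\rho_j$, for a small constant $t>0$ and any $x\in[-1,1]^{k-1}$. Since $\rho_j^2n^2a_j^d=1$, we can fix $t$ so that $\|P_0-P_1\|\le1/2-\beta$ for large $n$.

By (6.5) and the argument for (3.1), both $F$ and $F_\theta$ belong to $\mathcal F(M)$ if $M$ is large. Also,
$$\int h\,dF_\theta-\int h\,dF=\sum_{l=k}^K(-1)^l\mu^{(l)}(0)\vartheta_l+o(n^{-1/2}).$$

The sum is a polynomial in $x$ of degree at most $K$. A monomial $x_{j_1}\cdots x_{j_q}$ occurs only in $\vartheta_{j_1+\dots+j_q}$. The monomial of an optimal partition of $k$ therefore has a coefficient of absolute value at least $c\rho_k^*$. All norms on this space of polynomials are equivalent. We can thus choose $x$ so that $|\int h\,dF_\theta-\int h\,dF|\ge c\rho_k^*$.

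Under $P_1$, an honest interval contains both $\int h\,dF$ and $\int h\,dF_\theta$ with probability at least
$$1-2\beta-\|P_0-P_1\|-o(1)\ge\tfrac12-\beta-o(1).$$
Since $P_1$ is a mixture over $r\in\mathcal H(s,R)$ with error distribution $F$, the assertion follows. ∎
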